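# Exact False-Positive Limits of Gaussian Asymmetric Support Vector Machines with Small τ: From the Nearest-Neighbor Rule to the Bayes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Asymmetric Support Vector Machine (ASVM) of Wu et al. bounds its false-positive rate through the portion of negative outliers. This portion is set by a parameter $\mu$, which is tuned while a second parameter $\tau$ is kept very small. We determine how low the portion can be pushed. Fix a Gaussian kernel and a distribution with a density of bounded support in $\mathbb R^d$. Let $\tau\to0$ with $\log(1/\tau)=o(m^{1/d}\log m)$, where $m$ is the sample size. Then the portion converges to $\max(\mu,\mu_N)$, where $\mu_N$ is the limiting false-positive rate of the nearest-neighbor rule. For $\mu<\mu_N$, the true false-positive and error rates converge exactly to those of that rule. For bounded densities, the scale $m^{1/d}\log m$ is sharp. On an interval with continuous positive class densities, and for $\tau$ neither too small nor close to an explicit sparse sequence, we compute both rates for every $\mu$ below the Bayes risk. They are the rates of an explicit family of randomized rules that joins the nearest-neighbor rule to the Bayes rule.

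**Index Terms**—Support Vector Machine, low false-positive learning, lower bounds, nearest-neighbor rule, extremal polynomials

## 1 Introduction

A user of a spam filter or a screening test needs to know what happens when the tolerance for false alarms is tightened. Wu, Lin, Chien, Chen, and Chen [15] designed the ASVM for such users. They show that, when its class-margin $\gamma$ is positive, at most a portion $\mu$ of the training instances are negative outliers. They then bound the true false-positive rate by this portion plus a term depending on $\gamma$ [15, Theorem 5].

Wu et al. also observe that $\mu$ has a lower limit, which they call the *basic portion of zero* [15, Section 5.2]. Below it, the class-margin is lost. They propose to estimate this limit by training an auxiliary machine with $\gamma=0$, but they do not determine its value. Their procedure tunes $\mu$ with a very small $\tau$, so we study that regime.

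Let $p_+$ and $p_-$ be the class densities weighted by the class probabilities, and let $p=p_++p_-$. Define

$$\mu_N=\int\frac{p_+p_-}{p}\,dx,\qquad \mu_B=\int\min(p_+,p_-)\,dx. \tag{1}$$

Here $\mu_B$ is the Bayes risk. The nearest-neighbor rule has limiting error $2\mu_N$ [5], half of which comes from false positives.

We obtain three results for a fixed Gaussian kernel and data with a density of bounded support.

First, when $\tau\to0$ and $\log(1/\tau)=o(m^{1/d}\log m)$, the basic portion of zero converges to $\mu_N$ (Theorem 2). No choice of $\mu$ then brings the bound of [15] below $\mu_N$ in the limit. A better analysis cannot remove this floor for small $\mu$, because the true false-positive rate converges to $\mu_N$ whenever $\mu<\mu_N$.

Second, neither condition on $\tau$ can be dropped (Theorem 3). In particular, raising $\tau$ can turn every negative pattern into a false positive, even for separable classes.

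Third, in one dimension and under the further assumptions of Section 4, we compute the limiting false-positive rate for all $\mu<\mu_B$ (Theorem 5). The answer does not depend on the kernel width. It shows that lowering $\mu$ can raise the false-positive rate by an arbitrarily large factor.

Section 2 covers earlier work and the formulation. Sections 3 and 4 treat the floor and the exact curve, and Section 5 lists what remains open. Two longer proofs are in the Appendix.

## 2 Preliminaries

We first place the results among earlier studies and then put the ASVM in a convenient form.

### 2.1 Related Works

The ASVM is close to the $\nu$-SVM of Schölkopf et al. [10], whose optimization theory was developed by Chang and Lin [4]. The nearest statistical result is that of Steinwart [11]: with a universal kernel, a value of $\nu$ slightly above $2\mu_B$ gives a nearly optimal classifier. Since $\nu$ corresponds to $2\mu+\tau$, our exact limits lie on the other side of that threshold.

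Tax and Duin [14] introduced Support Vector Data Description (SVDD) with negative examples. Liu et al. [8] study a convex version of its large-margin extension and prove finite-sample inequalities for the numbers of outliers and support vectors. For Gaussian kernels and equal slack costs, these two programs are the auxiliary machine and the ASVM, respectively.

Belkin et al. [2] observed that Gaussian classifiers can fit noisy labels and still predict reasonably well. Beaglehole et al. [1] and Haas et al. [7] prove inconsistency results for overfitted kernel regression in fixed dimension. An SVM is also known to imitate the nearest-neighbor rule when the kernel width is far below the spacing of the data; see Paccolat et al. [9]. Our mechanism is different: the width is fixed, and the training and test errors have the same limit. We know of no earlier exact limiting risk for these machines at fixed width with $\mu<\mu_B$.

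Section 4 adapts two classical ideas. The outer function comes from the Bernstein–Szegő theory of extremal polynomials [13]. Applying convexity to a trigonometric interpolation formula comes from Zygmund's proof of Bernstein's inequality [16].

### 2.2 Asymmetric Support Vector Machines

The instances $(x_i,y_i)$ form an i.i.d. sequence with law $P$, and we train on the first $m$. Both labels have positive probability. The pattern $x$ has a density supported in a closed ball $\Omega\subset\mathbb R^d$ centered at the origin.

The kernel is $k(x,x')=e^{-q|x-x'|^2}$, with $q>0$ fixed. Its Hilbert space $\mathcal H$ has the orthonormal basis [12]

$$e^{-q|x|^2}\sqrt{(2q)^{|\kappa|}/\kappa!}\;x^\kappa,\qquad \kappa\in\mathbb N_0^d. \tag{2}$$

In the objective (6) of [15], substitute $W=\tau\mathbf w$, $b=\tau(\rho-\gamma/2)$, and $h=\tau\gamma/2$. Put $u=W-b$. The ASVM then minimizes $\frac12\|W\|^2-\tau b+L_m(u,h)$ over $W$, $b$, and $h\ge0$, where

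$$L_m(u,h)=\frac1m\sum_i\bigl(h-y_iu(x_i)\bigr)_+-(2\mu+\tau)h.$$

For $a\in[0,1]^m$, let $s=\frac1m\sum_i a_iy_i\delta_{x_i}$ and $W=\int k(\cdot,x)\,ds(x)$. The dual is

$$\min_a\|W\|^2\quad\text{subject to}\quad s(\Omega)=\tau,\qquad \frac1m\sum_{y_i=-1}a_i\ge\mu. \tag{3}$$

We call $\mu$ *feasible* if these constraints can be met. The *auxiliary machine* fixes $h=0$, which removes the last constraint. Both duals are almost surely strictly convex. Our statements hold for every optimal choice of $b$ and $h$.

At the optimum, $a_i=1$ if $y_iu(x_i)<h$, and $a_i=0$ if $y_iu(x_i)>h$. Also, $h=0$ if the last constraint is slack. Consequently,

$$L_m(u,h)=-\int u\,ds=\tau b-\|W\|^2,\qquad L_m(u',h')\ge-\int u'\,ds \tag{4}$$

for every function $u'$ and every $h'\ge0$.

### 2.3 Notation

Following [15], $\mathrm{fa}=P\{y=-1,\ u(x)>0\}$ is the false-positive rate and $\mathrm{er}$ is the misclassification rate. The portion of negative outliers is

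$$\Pr{}^{emp}(\mathbf o^-)=\tfrac1m\,\bigl|\{i:y_i=-1,\ a_i=1\}\bigr|.$$

For the auxiliary machine, this is the basic portion of zero. We write $P_m$ for the empirical law and $X\ll Y$ for $X/Y\to0$. The constant $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $m$.

## 3 The Nearest-Neighbor Floor

In this section, the dimension is arbitrary and

$$\tau=\tau_m\to0,\qquad \log(1/\tau_m)=o(m^{1/d}\log m). \tag{5}$$

### 3.1 Generalization without a Margin

The constraint $s(\Omega)=\tau$ keeps $W$ away from every constant. This makes its level sets close to those of a polynomial of moderate degree.

We use the Remez inequality of Brudnyi and Ganzburg [3]: a nonzero polynomial $G$ of degree at most $n$ satisfies

$$\mathrm{vol}\{x\in\Omega:|G(x)|\le\varepsilon\sup_\Omega|G|\}\le4d\,\mathrm{vol}(\Omega)\,\varepsilon^{1/n}. \tag{6}$$

We also use the standard fact that its coefficients are at most $C^n\sup_\Omega|G|$ in modulus.

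**Lemma 1.** *Assume (5). Almost surely,*

$$(P_m+P)\{W=t\}\to0,\qquad (P_m-P)\{W>t,\ x\in Q,\ y=y_0\}\to0,$$

*uniformly over $a\in[0,1]^m$ with $s(\Omega)=\tau$, levels $t\in\mathbb R$, boxes $Q$, and labels $y_0$.*

**Proof.** Choose $n\to\infty$ with $n^d=o(m)$ and $\tau=n^{-o(n)}$. Since $|W|\le1$, we may assume $|t|\le1$.

Step 1: Let $G$ be the Taylor polynomial of degree $n$ of

$$e^{q|x|^2}(W-t)=\int e^{2qx\cdot x'}e^{-q|x'|^2}ds(x')-te^{q|x|^2}.$$

The remainder on $\Omega$ is at most $n^{-n/2+o(n)}$. We claim that $\sup_\Omega|G|>n^{-n/4}$ for large $m$.

Suppose otherwise. Then $|W-t|\le2n^{-n/4}$ on $\Omega$, so

$$\|W\|^2=\int W\,ds\le\tau t+2n^{-n/4}.$$

Let $w$ be $e^{-q|x|^2}$ times the Taylor polynomial of degree $n$ of $e^{q|x|^2}$. Then $|w-1|\le\tau/2$ on $\Omega$, and (2) gives $\|w\|^2\le(n+1)^d$. Since $\langle w,W\rangle=\int w\,ds\ge\tau/2$, we obtain $\|W\|\ge n^{-o(n)}$. Hence $t\ge n^{-o(n)}$.

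For $j=\lfloor n/8\rfloor$, the coefficient of $x_1^{2j}$ in $G$ therefore has modulus at least

$$tq^j/j!-C^j/(2j)!\ge n^{-n/8-o(n)}.$$

This contradicts the upper bound $C^nn^{-n/4}$ and proves the claim.

Step 2: Rescale $G$ so that $\sup_\Omega|G|=1$, and put $\varepsilon=n^{-n/5}$. Within $\Omega$,

$$\{G>\varepsilon\}\subseteq\{W>t\}\subseteq\{W\ge t\}\subseteq\{G>-\varepsilon\}.$$

By (6), the first and last sets differ in volume by $O(n^{-1/5})$. By absolute continuity, they differ in probability by $o(1)$, uniformly.

The sets $\{G>t',\ x\in Q,\ y=y_0\}$ form a class of VC dimension $O(n^d)$. Their expected uniform deviation is $O(\sqrt{n^d/m})$, and the bounded differences inequality gives almost sure convergence to zero [6]. The inclusions now yield both assertions. □

### 3.2 The Limiting Rates

**Theorem 2.** *Assume (5). The following statements hold almost surely.*

*(a) The basic portion of zero converges to $\mu_N$. Uniformly over feasible $\mu$,*

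$$\Pr{}^{emp}(\mathbf o^-)=\max(\mu,\mu_N)+o(1),\qquad \mathrm{fa}\le\max(\mu,\mu_N)+o(1).$$

*(b) For fixed $\mu<\mu_N$, we have $\gamma=0$ for all large $m$. For such $\mu$, and for the auxiliary machine, every bounded measurable $\chi$ satisfies*

$$\int_{\{u>0\}}\chi p\,dx\to\int\chi p_+\,dx. \tag{7}$$

*In particular, $\mathrm{fa}\to\mu_N$ and $\mathrm{er}\to2\mu_N$.*

**Proof.** By Lemma 1, only $o(m)$ instances have $y_iu(x_i)=h$. The optimality conditions and Lemma 1 then give, uniformly in $\mu$ and also for the auxiliary machine,

$$\frac1m\sum_{y_i=-1}a_i=\Pr{}^{emp}(\mathbf o^-)+o(1)=P\{y=-1,\ u>-h\}+o(1). \tag{8}$$

Consider the auxiliary machine. Spreading the mass $\tau$ equally over the positive instances is feasible for large $m$, so the optimum has $\|W\|\le\tau$. Thus $\int\chi\,ds\to0$ for each $\chi\in\mathcal H$. This extends to continuous $\chi$, because $\mathcal H$ is dense in $C(\Omega)$ and $s$ has total variation at most 1.

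Approximating a continuous $\chi$ by step functions and applying Lemma 1, we also have

$$\int\chi\,ds=\int_{\{u\le0\}}\chi p_+-\int_{\{u>0\}}\chi p_-+o(1)=\int\chi p_+-\int_{\{u>0\}}\chi p+o(1).$$

This proves (7) for continuous $\chi$, and density in $L^1(p)$ gives the general case. The choices $\chi=p_-/p$ and $\chi=p_+/p$ show that both kinds of error tend to $\mu_N$.

Let $\mu^0_m$ be the left side of (8) for the auxiliary machine. We have shown that $\mu_m^0\to\mu_N$. If $\mu<\mu^0_m$, the auxiliary solution solves (3) with a slack constraint, so $h=0$. This proves (b).

If $\mu\ge\mu_m^0$, strict convexity forces the last constraint in (3) to hold with equality. So the left side of (8) always equals $\max(\mu,\mu^0_m)$. Since $\mathrm{fa}\le P\{y=-1,\ u>-h\}$, part (a) follows. □

By (7), the positive decision region becomes finely mixed wherever the classes overlap, and it occupies the local fraction $p_+/p$.

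The dual of Gaussian SVDD with negative examples and a common cost $C_0$ is the auxiliary dual with $\tau=1/(C_0m)$, which satisfies (5). For the distributions considered here, that method therefore has exactly the nearest-neighbor limiting risk at every fixed cost and width.

### 3.3 The Range of τ

**Theorem 3.** *(a) Suppose $p$ is bounded. There is $C_1$ such that, if $\log(1/\tau_m)\ge C_1m^{1/d}\log m$, then almost surely the basic portion of zero is eventually 0. Moreover, for each fixed feasible $\mu>0$, eventually $\Pr^{emp}(\mathbf o^-)\le\mu$.*

*(b) For every $q$ and every fixed $\tau\in(0,1/2)$, there is a distribution on $\mathbb R$, with a bounded density of bounded support and with $\mu_B=0$, for which almost surely $\mathrm{fa}=P\{y=-1\}=1/4$ for all large $m$ and all feasible $\mu$.*

**Proof.** (a) Let $n=\lceil dm^{1/d}\rceil$, so the polynomials of degree at most $n$ form a space of dimension at least $m$. For each $i$, choose one of them, $G_i$, that depends only on the other patterns, vanishes on them, and has $\sup_\Omega|G_i|=1$.

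By (6) and the Borel–Cantelli lemma, eventually $|G_i(x_i)|\ge m^{-3n}$ for all $i$. By (2), $\|e^{-q|x|^2}G_i\|\le(Cn)^n$. Pair this function with the auxiliary solution, which has $\|W\|\le\tau$. We obtain

$$a_i\le C\tau\,m^{3n+1}(Cn)^n\le1/m$$

when $C_1$ is large. The auxiliary machine thus has no outliers, and $\mu_m^0\le1/m$. For fixed $\mu>0$, the last constraint in (3) is eventually an equality, which gives the second assertion.

(b) Let the positives have probability $3/4$ and be uniform on $\{\varepsilon\le|x|\le2\varepsilon\}$. Let the negatives be uniform on $[-\varepsilon/2,\varepsilon/2]$. Put $M_j=\int x^jds$. Expanding the kernel gives

$$\|W\|^2=\tau^2-2q\tau M_2+2qM_1^2+O(\varepsilon^4).$$

Among feasible weights, $M_2$ is maximized by giving weight 1 to every negative and placing the positive weight on the patterns of largest $|x|$. By symmetry, this choice has $M_1\to0$ almost surely. Comparison with it shows that the optimum has $M_1=O(\varepsilon^2)$ for large $m$. Therefore

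$$W(x)=\tau-qM_2-q\tau x^2+O(\varepsilon^3),\qquad |x|\le2\varepsilon.$$

For small $\varepsilon$, every value of $W$ on the negative support exceeds every value on the positive support. Since $1/4+\tau<3/4$, eventually some positive instance has $a_i<1$, and there $u\ge h\ge0$. Hence $u>0$ on the whole negative support. □

In example (b), Theorem 2 gives $\mathrm{fa}\le\mu+o(1)$ under (5). So a larger $\tau$ need not lower the false-positive rate, contrary to the informal argument after [15, Theorem 5].

## 4 The Exact False-Positive Curve

We now take $d=1$ and $\Omega=[-1,1]$. We assume that $p_+$ and $p_-$ are continuous and strictly positive on $\Omega$. Other intervals reduce to this one by an affine change of $x$ and a change of $q$.

### 4.1 A Local Problem

The decision function will turn out to be, locally, a constant plus a fast sinusoid. For $x\in\Omega$ and $\eta\ge0$, define

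$$J(x,\eta,c,r)=\frac1{2\pi}\int_0^{2\pi}\Bigl[p_+(x)(\eta-c-r\cos t)_++p_-(x)(\eta+c+r\cos t)_+\Bigr]dt,$$

$$\Psi(x,\eta)=\min_{c\in\mathbb R,\ r>0}\ \bigl[J(x,\eta,c,r)-\log r\bigr]. \tag{9}$$

At the minimizer, let $\alpha_+$, $\alpha_-$, and $\theta(x,\eta)$ be the fractions of a period on which $c+r\cos t$ is below $\eta$, above $-\eta$, and above 0, respectively. Put $g(x,\eta)=p_-\alpha_-$.

**Lemma 4.** *The minimizer in (9) is unique and continuous in $(x,\eta)$, and $\partial_\eta\Psi=2g$. The map*

$$\lambda\mapsto\int_{-1}^1g\bigl(x,\lambda\sqrt{1-x^2}\bigr)dx \tag{10}$$

*is an increasing bijection from $[0,\infty)$ onto $[\mu_N,\mu_B)$. Moreover, $\theta(x,0)=p_+/p$. Where $p_+\ne p_-$, we have $\theta(x,\eta)=\mathbf 1\{p_+>p_-\}$ for all large $\eta$.*

**Proof.** The objective is jointly convex and continuously differentiable in $(\eta,c,r)$. It tends to infinity as $|c|\to\infty$, $r\to0$, or $r\to\infty$. Its stationarity conditions are

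$$p_+\alpha_+=p_-\alpha_-=g,\qquad r\,(p_+\sin\pi\alpha_++p_-\sin\pi\alpha_-)=\pi. \tag{11}$$

Strict convexity of $-\log r$ makes $r$ unique. By (11), one of $\alpha_\pm$ lies in $(0,1)$. So $\partial_cJ$ is strictly increasing in $c$ near the minimizer, and $c$ is unique too. Continuity follows. The function $\Psi$ is convex in $\eta$ with derivative $\partial_\eta J=2g$, so $g$ is nondecreasing.

At $\eta=0$ we have $\alpha_++\alpha_-=1$. This gives $g=p_+p_-/p$ and $\theta=p_+/p$.

As long as $g<\min(p_+,p_-)$, both levels $\pm\eta$ are crossed, and

$$2\eta=-r(\cos\pi\alpha_++\cos\pi\alpha_-).$$

Together with (11), this expresses $\eta$ as a continuous function of $g$. Hence $g$ increases strictly in that range and tends to $\min(p_+,p_-)$ as $\eta\to\infty$. For bounded $\lambda$, the points near $x=\pm1$ remain in that range. The assertion about (10) follows.

If $p_-<p_+$, then $\alpha_+\in[p_-/p,\ p_-/p_+]$, so $r$ is bounded by (11). Thus $c=\eta+r\cos\pi\alpha_+\to\infty$, and eventually $\theta=1$. The other case is symmetric. □

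For $\mu\le\mu_N$, set $\lambda=0$. For $\mu_N<\mu<\mu_B$, choose $\lambda$ so that (10) equals $\mu$. Define

$$\theta_\mu(x)=\theta\bigl(x,\lambda\sqrt{1-x^2}\bigr).$$

### 4.2 The Limiting Classifier

Let $\tau^{(j)}=(q/4)^j/j!$. We assume that

$$\tau_m\to0,\qquad \log(1/\tau_m)=O(m^{1/8}),\qquad \min_j\bigl|\log(\tau_m/\tau^{(j)})\bigr|\to\infty. \tag{12}$$

The gaps between the numbers $\log\tau^{(j)}$ tend to infinity. So the last condition can be met by avoiding a set of density zero on the logarithmic scale. One example is $\tau_m=\tau^{(j)}/\sqrt j$ with $j=\lceil\log m\rceil$.

**Theorem 5.** *Let $p_\pm$ be continuous and positive on $[-1,1]$ and zero elsewhere. Fix $0<\mu<\mu_B$ and assume (12). Almost surely, $\int_{\{u>0\}}\chi\,dx\to\int\chi\theta_\mu\,dx$ for every bounded measurable $\chi$ on $[-1,1]$. In particular,*

$$\mathrm{fa}\to\int p_-\theta_\mu\,dx,\qquad \mathrm{er}\to\int\bigl[p_-\theta_\mu+p_+(1-\theta_\mu)\bigr]dx.$$

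We prove this by reducing the ASVM to an extremal problem for polynomials and then solving that problem.

Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_j(\cos\varphi)\sin\varphi=\sin(j+1)\varphi$. Put $v_j=e^{-qx^2}U_j$ and $\mathcal V_n=\mathrm{span}(v_0,\dots,v_n)$. We write $u_j$ for the coefficient of $v_j$ in a function $u$. The population version of $L_m$ is

$$L(u,h)=\int\bigl[p_+(h-u)_++p_-(h+u)_+\bigr]dx-2\mu h.$$

The integrand is at least $\min(p_+,p_-)\max(2h,|u|)$. Since $\mu<\mu_B$, this and the orthogonality of the sines give

$$L(u,h)\gtrsim\|u\|_1+h,\qquad |u_j|\lesssim\|u\|_1,\qquad \|v_j\|_1\le2. \tag{13}$$

Call a sequence $(\hat u,h)\in\mathcal V_n\times[0,\infty)$, with $n\to\infty$, *nearly extremal* if $\hat u_n<0$ and

$$L(\hat u,h)\le\min\{L(u',h'):u'\in\mathcal V_n,\ u'_n=\hat u_n,\ h'\ge0\}+o(|\hat u_n|).$$

**Lemma 6.** *Under the assumptions of Theorem 5, let $(u,h)$ be the ASVM solution. Almost surely, there is a nearly extremal sequence $(\hat u,h)$ with $\|u-\hat u\|_1=o(|\hat u_n|)$.*

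**Proof.** See Appendix A.1. □

For $\varphi\in[0,\pi]$, let $c(\varphi)$ and $r(\varphi)$ be the minimizer in (9) at $(\cos\varphi,\lambda\sin\varphi)$. Let $D$ be the outer function on the unit disk with $D(0)>0$ and

$$|D(e^{\pm i\varphi})|=r(\varphi)e^{q\cos^2\varphi}.$$

Its Taylor coefficients $D_j$ are real, and both $D$ and $1/D$ are bounded.

**Lemma 7.** *Scale a nearly extremal sequence so that $\hat u_n=-D(0)$, and put $N=n+1$. Then, in measure on $[0,\pi]$,*

$$\hat u(\cos\varphi)\sin\varphi=c(\varphi)-r(\varphi)\sin\bigl(N\varphi-\arg D(e^{i\varphi})\bigr)+o(1). \tag{14}$$

**Proof.** See Appendix A.2. □

We also need an averaging fact. Let $F(\varphi,t)$ be bounded, measurable in $\varphi$, and continuous and $2\pi$-periodic in $t$. Then

$$\int_0^\pi F(\varphi,N\varphi)\,d\varphi\to\frac1{2\pi}\int_0^\pi\!\!\int_0^{2\pi}F(\varphi,t)\,dt\,d\varphi. \tag{15}$$

To see this, replace $F$ by its Fejér means in $t$ and apply the Riemann–Lebesgue lemma.

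**Proof of Theorem 5.** By Lemmas 6 and 7, a positive multiple of $u$ satisfies (14). Since $r>0$, the sinusoid in (14) has at most two zeros per period. Bound the indicator of $(0,\infty)$ above and below by continuous functions and apply (15). The limiting local fraction on which $u>0$ is $\theta_\mu(\cos\varphi)$. □

### 4.3 The Effect of μ

By Lemma 4, the limiting false-positive rate is continuous in $\mu$ and equals $\mu_N$ on $(0,\mu_N]$. As $\mu\uparrow\mu_B$, the rule $\theta_\mu$ tends to the Bayes rule wherever $p_+\ne p_-$, so the limiting error tends to $\mu_B$.

Suppose $p_+<p_-$ everywhere, as can happen when positives are rare. Then the limiting false-positive rate tends to 0 as $\mu\uparrow\mu_B$. For instance, take $p_+=1/20$ and $p_-=9/20$, which gives the 1:9 class ratio used in [15]. The limit is $0.09$ for every $\mu\le0.09$, and it approaches 0 as $\mu$ is *raised* to $0.1$.

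## 5 Conclusions

Under (5), and for data with a density of bounded support, the basic portion of zero of the Gaussian ASVM converges to the false-positive rate of the nearest-neighbor rule. Requesting a smaller $\mu$ yields exactly that rate. Under the assumptions of Theorem 5, the remaining curve up to the Bayes risk is given by the two-variable convex problem (9).

We have not determined the curve for $\mu_N<\mu<\mu_B$ when $d\ge2$, or when $\tau$ stays within a constant factor of the numbers $\tau^{(j)}$. Our results concern exact optima, and they do not give the risk of the ordinary $\nu$-SVM, which has $\tau=0$.

## Appendix A

### A.1 Proof of Lemma 6

Step 1 (a basis): Let $\sigma_j=((q/2)^j/j!)^{1/2}$. The basis (2) is $\psi_j=\sigma_j(2x)^je^{-qx^2}$. Recall that

$$U_j=\sum_{l\le j/2}(-1)^l\binom{j-l}{l}(2x)^{j-2l},\qquad (2x)^j=\sum_{l\le j/2}\Bigl[\binom jl-\binom j{l-1}\Bigr]U_{j-2l}.$$

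Let $M$ be the matrix whose $j$th column expresses $\sigma_jv_j$ in the basis $(\psi_i)$. Since $1\le j!(j-2l)!/(j-l)!^2\le4^l$, the $(j-2l,j)$ entries of $M$ and $M^{-1}$ are at most $q^l/l!$ in modulus. As $j\to\infty$, they tend to $(-q/2)^l/l!$ and $(q/2)^l/l!$, respectively. All other entries vanish.

Thus $(\sigma_jv_j)$ is a Riesz basis of $\mathcal H$. Its Gram matrix $\Gamma=M^TM$ is bounded above and below, preserves the parity of indices, and satisfies $|\Gamma_{ij}|\lesssim e^{-|i-j|}$.

Write

$$W=\sum_jf_j\sigma_jv_j,\qquad 1=\sum_je_j\sigma_jv_j,\qquad s_j=\int v_j\,ds,\qquad z_j=\sigma_js_j,$$

where the series converge uniformly on $\Omega$. Then

$$z=\Gamma f,\qquad u_j=\sigma_j(f_j-be_j),\qquad \tau=\langle e,z\rangle.$$

In the basis $(\psi_j)$, the constant 1 has zero odd coefficients, and its $2j$th coefficient is $\tau^{(j)}/\sigma_{2j}\sim(\pi j)^{-1/4}$. The matrix $M^{-1}$ is nonnegative with unit diagonal. Hence $e_j=0$ for odd $j$. For even $j$, we have $e_j\asymp(j+1)^{-1/4}$ and $e_{j+2}/e_j\to1$.

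Choose the even integer $n$ with $\tau^{(n/2-1)}<\tau\le\tau^{(n/2-2)}$, and put $\sigma=\sigma_n$. By (12), $n\lesssim m^{1/8}$ and

$$n^{3/4}\sigma\ll\tau\ll n^{7/4}\sigma. \tag{16}$$

For fixed $l$, we have $\sigma_{n-l}\asymp n^{l/2}\sigma$. Also $\sigma_{j+l}\le\sigma_j\sigma_l$. Consequently, the sums below that involve $\sigma_j$ or $1/\sigma_j$, with at most exponential weights, are bounded by a constant times their term nearest to $n$.

Step 2 (sampling error): Let $\varepsilon_m=m^{-1/2}\log m$, so that $n^3\varepsilon_m\to0$. Almost surely, for large $m$, the empirical and true probabilities of the sets $\{x\le t,\ y=y_0\}$ differ by at most $\varepsilon_m$. The supremum and total variation of $v_j$ are $O((j+1)^2)$. Integration by parts and (13) give $|s_j|\lesssim(1+j/n)^2$ and

$$|L_m(u',h')-L(u',h')|\lesssim(\varepsilon_m+\tau)h'+\varepsilon_m\sum_j(j+1)^2|u'_j|. \tag{17}$$

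Put $V=\|u\|_1+h+\sigma^2$. We have $\|W\|\le1$ and $|b|\le1+V$, so $|u_j|\lesssim\sigma_j(1+V)$. Use this bound for $j>3n$, noting that $\sigma_{3n}=\sigma^{3+o(1)}$, and use (13) for $j\le3n$. We obtain

$$L_m(u,h)=L(u,h)+o(V),\qquad V\lesssim L_m(u,h)+C\sigma^2. \tag{18}$$

Step 3 (the offset): Splitting $\tau=\langle e,z\rangle$ at index $n$ gives $\tau\lesssim n^{1/4}\|W\|+\sigma$. So $\|W\|^2\gtrsim\tau^2/\sqrt n\gg\sigma^2$. By (4) and (18),

$$\|W\|^2+V\lesssim\tau b.$$

In particular, $b\gtrsim\tau/\sqrt n$.

The vector $(u_j/\sigma_j)_{j\le n-4}$ has norm $O(V/\sigma_{n-4})$, which is $o(b)$ by (16). Since $f_j=be_j+u_j/\sigma_j$, we get $\|W\|\gtrsim bn^{1/4}$, and hence $b\lesssim\tau/\sqrt n$. Setting $B=bn^{-1/4}$, we conclude that

$$\sigma\ll B\ll n\sigma. \tag{19}$$

Step 4 (localization near degree $n$): Superscripts $-$ and $+$ denote restriction to $j<n$ and $j\ge n$. Since $\Gamma$ is bounded below, there is a unique $f'\in\ell^2$ with

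$$f'^-=be^-,\qquad(\Gamma f')^+=z^+.$$

Put $f''=f-f'$, so that $f''_j=u_j/\sigma_j$ for $j<n$.

Let $\omega$ be the diagonal matrix with entries $e^{-\varepsilon|j-n|}$. As $\varepsilon\to0$, we have $\|\omega\Gamma\omega^{-1}-\Gamma\|\to0$, uniformly in $n$. For a small fixed $\varepsilon$, it follows that

$$\|\omega f'^+\|^2\lesssim\langle\omega f'^+,\omega\Gamma f'^+\rangle\lesssim\|\omega f'^+\|\bigl(\|z^+\|+\|\omega f'^-\|\bigr).$$

This holds for each parity separately. Here $\|z^+\|\lesssim\sigma$, while $\omega f'^-$ has norm $O(B)$ and no odd part. So the even parts of $\omega f'$ and $\omega\Gamma f'$ have norm $O(B)$, and their odd parts have norm $O(\sigma)$. By (19),

$$\sum_{j<n}\frac{|(\Gamma f')_j|}{\sigma_j}\lesssim\frac B{\sigma_{n-2}}+\frac\sigma{\sigma_{n-1}}=o(1). \tag{20}$$

Now expand the identity $L_m(u,h)=-\langle f-be,z\rangle$ from (4):

$$L_m(u,h)+\langle f'',\Gamma f''\rangle=-\langle f''^-,\Gamma f'\rangle-\langle f''^+,z^+\rangle-\langle(f'-be)^+,z^+\rangle.$$

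The three terms on the right are $o(V)$ by (20), $O(\sigma\|f''\|)$, and $O(B\sigma)$, respectively. Using (18), we obtain

$$V+\|f''\|^2\lesssim B\sigma.$$

In particular, $\|f''\|/\sigma_{n-1}=o(1)$ and $|f_j|\lesssim Be^{\varepsilon|j-n|}$. With (20), these bounds give

$$\sum_{j<n}|s_j|=o(1),\qquad \sum_{j>n}(1+j/n)^2|u_j|\lesssim B\sigma_{n+1}=o(B\sigma). \tag{21}$$

Step 5 (the top coefficient): Pass to a subsequence on which $\bar f_l=\lim f_{n+2l}/(be_n)$ exists for every $l\in\mathbb Z$. This sequence grows at most exponentially. Since $\|f''\|=o(B)$, we have $\bar f_l=1$ for $l<0$. For each fixed $l\ge0$, we have $z_{n+2l}=o(B)$.

Let $(S\bar f)_l=\bar f_{l+1}$. By Step 1 and dominated convergence, the equation $z=M^TMf$ gives

$$\bigl(e^{-qS^{-1}/2}e^{-qS/2}\bar f\bigr)_l=0,\qquad l\ge0.$$

The two factors commute, and $e^{qS/2}$ uses only entries with equal or larger index. Hence $(e^{-qS^{-1}/2}\bar f)_0=0$, that is, $\bar f_0=1-e^{-q/2}$. Every subsequential limit has this value, so

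$$u_n=-(e^{-q/2}+o(1))\,\sigma be_n.$$

Thus $u_n<0$ and $|u_n|\asymp B\sigma\asymp V$.

Step 6 (comparison): Let $\hat u=\sum_{j\le n}u_jv_j$. By (13) and (21), $\|u-\hat u\|_1=o(V)$.

Let $(u',h')$ minimize $L$ over $\mathcal V_n\times[0,\infty)$ subject to $u'_n=u_n$. Comparison with $(u_nv_n,0)$ and (13) show that $\|u'\|_1+h'=O(V)$. By (21), both $\int u'ds$ and $\int u\,ds$ equal $u_ns_n+o(V)$. So (4) gives

$$L_m(u,h)\le L_m(u',h')+o(V).$$

Finally, (17) and (18) let us replace $L_m$ by $L$, and we may then replace $u$ by $\hat u$. □

### A.2 Proof of Lemma 7

Put $E(\varphi)=e^{-q\cos^2\varphi}$ and $T(\varphi)=\sum_{j\le n}\hat u_j\sin(j+1)\varphi$. Then $\hat u(\cos\varphi)\sin\varphi=ET$, and

$$L(\hat u,h)=\int_0^\pi\ell(\varphi,T(\varphi))\,d\varphi-2\mu h,$$

where

$$\ell(\varphi,\xi)=p_+(\cos\varphi)\bigl(h\sin\varphi-E(\varphi)\xi\bigr)_++p_-(\cos\varphi)\bigl(h\sin\varphi+E(\varphi)\xi\bigr)_+.$$

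Step 1 (a competitor): In place of $T$, take $-\sum_{j<N/2}D_j\sin(N-j)\varphi$ plus the terms of degree below $N/2$ in the sine series of $c/E$. The corresponding element of $\mathcal V_n$ has top coefficient $-D(0)$ and satisfies (14) in $L^2$. Use it with $h'=\lambda$. By (15) and near extremality,

$$\limsup L(\hat u,h)\le\int_0^\pi J(\cos\varphi,\lambda\sin\varphi,c,r)\,d\varphi-2\mu\lambda. \tag{22}$$

By (13), $h$ and $\|T\|_1$ are bounded.

Step 2 (an exact local representation): Let $K\ge0$ be the Fejér kernel with Fourier coefficients $(1-|j|/N)_+$. For $t\in\mathbb R$, put $\varphi_j=(t+2\pi j)/N$ for $0\le j<N$. Averaging over these points retains only frequencies divisible by $N$. So the weights $K(\varphi-\varphi_j)/N$ sum to 1, and

$$\frac1N\sum_jK(\varphi-\varphi_j)T(\varphi_j)=(K*T)(\varphi)+\mathrm{Re}\bigl(A(\varphi)e^{it}\bigr), \tag{23}$$

where convolution is normalized by $1/(2\pi)$ and

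$$A=2K*(Te^{-iN\cdot})=2\sum_{j=0}^{N-1}(1-j/N)\,\widehat T(N-j)\,e^{-ij\varphi}.$$

At $t=N\varphi$, the left side of (23) is exactly $T(\varphi)$.

We have $\|A\|_1\le2\|T\|_1$, and $|A|$ is even. Moreover, $\bar A$ is an analytic polynomial in $e^{i\varphi}$ with constant term $-iD(0)$. Put $c_N=E\cdot(K*T)$ and $r_N=E|A|$. Jensen's formula gives

$$\int_0^\pi\log r_N\,d\varphi\ge\int_0^\pi\log r\,d\varphi. \tag{24}$$

Step 3 (center and amplitude): Apply the convex function $\ell(\varphi,\cdot)$ to (23) and average over $t$. This gives

$$J(\cos\varphi,h\sin\varphi,c_N,r_N)\le\frac1{2\pi}\int_{-\pi}^\pi K(\varphi-\varphi')\,\ell(\varphi,T(\varphi'))\,d\varphi'.$$

Call the left side $J_N(\varphi)$, and integrate over $I_\delta=[\delta,\pi-\delta]$ for a fixed small $\delta$.

Away from 0, the kernel $K$ tends to zero uniformly. For $\varphi,\varphi'\in[0,\pi]$, the difference $|\ell(\varphi,\xi)-\ell(\varphi',\xi)|$ is at most $1+|\xi|$ times a fixed modulus of continuity at $|\varphi-\varphi'|$. Since $\|T\|_1$ is bounded and $\ell\ge0$, we obtain

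$$\int_{I_\delta}J_N\,d\varphi-2\mu h\le L(\hat u,h)+o(1). \tag{25}$$

By concavity of the logarithm and the bound on $\|r_N\|_1$, the integral of $\log r_N$ over $[0,\pi]\setminus I_\delta$ is at most $C\delta\log(1/\delta)$.

Define $H(h')=\int_0^\pi\Psi(\cos\varphi,h'\sin\varphi)\,d\varphi-2\mu h'$. By Lemma 4, $\lambda$ is its unique minimizer on $[0,\infty)$. Combining (22), (24), and (25) yields

$$\int_{I_\delta}\bigl[J_N-\log r_N-\Psi(\cos\varphi,h\sin\varphi)\bigr]d\varphi+\bigl[H(h)-H(\lambda)\bigr]\le C\delta\log(1/\delta)+o(1).$$

Both brackets are nonnegative, and $\delta$ is arbitrary. Hence $h\to\lambda$, and the integrand tends to zero in measure. The objective in (9) is coercive and has a unique continuous minimizer. Therefore $(c_N,r_N)\to(c,r)$ in measure.

Step 4 (phase): The bounded analytic function $Q=\bar A/D$ has $Q(0)=-i$. On the circle, its $L^1$ norm is bounded and $|Q|\to1$ in measure. By uniform integrability, the mean of $|Q|^{1/2}$ tends to 1.

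Factor $Q=Q_1Q_2$, with $Q_1$ inner, $Q_2$ outer, and $Q_2(0)>0$. With normalized measure on the circle,

$$1\le Q_2(0)^{1/4}\le\|Q_2^{1/4}\|_2\to1.$$

Thus $Q_2^{1/4}\to1$ in $L^2$. It follows that $Q_1(0)\to-i$, and since $|Q_1|=1$, also $Q_1\to-i$ in $L^2$. So $A\to i\bar D$ in measure. Substituting this and $c_N\to c$ into (23) at $t=N\varphi$ proves (14). □
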